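# On the Rate of Uncentered Newton Interior-Point Iterations for Degenerate Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Bakry, Tapia, and Zhang showed that a feasible Newton interior-point method reduces the duality gap of a degenerate monotone linear complementarity problem with $Q_1$-factor $1/4$. They assumed that the gap and the centering parameters tend to zero, that the steplengths tend to one, and that the iterates satisfy a centrality condition. We ask what happens when centrality is dropped. We prove that either the gap converges superlinearly or the quotient of successive gaps has limit inferior at least $1/4$. With zero centering parameters, the quotient tends to $0$ or to $1/4$. The superlinear case does occur: on a degenerate positive definite problem with four variables, Newton's method with unit steps, from suitable starting points, stays strictly feasible and converges $Q$-quadratically. For positive definite problems the superlinear case needs at least three nondegenerate indices, and three suffice. Whenever it occurs, the Tapia indicators of the degenerate indices fail to converge.

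**Keywords:** Interior-point methods, strict complementarity, centrality, quadratic convergence, Tapia indicators, replicator dynamics.

**Abbreviated Title:** Uncentered Newton Iterations

**AMS(MOS) subject classifications:** 65K, 49M, 90C

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semi-definite, not necessarily symmetric, and let $q\in\mathbb R^n$. We study the linear complementarity problem

$$y=Mx+q,\qquad (x,y)\ge 0,\qquad x^Ty=0, \tag{1.1}$$

with solution set $\mathcal S$. An index $i$ belongs to $\mathcal B$ if $x_i$ is positive somewhere on $\mathcal S$, to $\mathcal N$ if $y_i$ is positive somewhere on $\mathcal S$, and to $\mathcal J$ otherwise. These three sets are disjoint. Indices in $\mathcal J$ are called *degenerate*, and so is the problem when $\mathcal J\ne\emptyset$. A degenerate problem has no strictly complementary solution.

Degeneracy is generally taken to rule out fast convergence of Newton interior-point methods. Ye and Anstreicher [15] gave an example to this effect, and Monteiro and Wright [8] proved it for a large class of methods. El-Bakry, Tapia, and Zhang [2] then identified the $Q_1$-factor of the duality gap as $1/4$ when the centering parameters tend to zero and the steplengths tend to one. Superlinear convergence was recovered by changing the step. Mizuno [7] and Potra and Sheng [10] estimate $\mathcal J$, while Sturm [13] and Stoer, Wechs, and Mizuno [12] use higher derivatives. Outside the interior-point setting, Oberlin and Wright [9] obtain linear convergence with ratio $1/2$ for Newton's method at degenerate solutions, under a regularity condition and from a starlike set of starting points.

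The analysis in [2] assumes that every product $x_iy_i$ stays above a fixed fraction of the gap. Yet the experiment in [2] displays the factor $1/4$ only when this centrality condition is *not* enforced. In fact, the condition is incompatible with the other hypotheses unless every index is degenerate (Corollary 3.1 below). This raises the question of which $Q_1$-factors are possible when centrality is omitted and the other hypotheses are kept.

We show that no factor strictly between $0$ and $1/4$ is possible, but that $0$ is. Thus the unmodified Newton iteration can converge quadratically, through strictly feasible points, to the unique solution of a degenerate problem. In our construction the direction of approach spirals forever, like a population playing rock-paper-scissors. The two members of the degenerate pair take turns imitating a variable with a positive limit.

Section 2 describes the method. Section 3 proves the dichotomy for the gap sequence, and Section 4 constructs quadratically convergent iterations. Section 5 treats the Tapia indicators. Section 6 shows that, for positive definite matrices, three nondegenerate indices are necessary. Examples are given in Section 7 and closing remarks in Section 8.

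## 2 The Interior-Point Method

Write $z=(x,y)$, $g(z)=x^Ty$, $X=\operatorname{diag}(x)$, $Y=\operatorname{diag}(y)$, and $e=(1,\dots,1)^T$. We call $z$ *feasible* if $y=Mx+q$ and $z\ge0$, and *strictly feasible* if also $z>0$.

### Algorithm 2.1

Start from a strictly feasible $z^0$. For $k=0,1,\dots$, with $g_k=g(z^k)$:

1. Select $\sigma^k\in[0,1)$ and put $\mu^k=\sigma^kg_k/n$.
2. Solve $\Delta y=M\Delta x$, $\;Y^k\Delta x+X^k\Delta y=\mu^ke-X^kY^ke$.
3. Select $\alpha^k\in(0,1]$ such that $z^{k+1}=z^k+\alpha^k(\Delta x,\Delta y)>0$.

This is the generic method of [2]. There the steplength is a fraction $\tau^k$ of a maximal step, capped at one, and every steplength allowed in Step 3 arises in that way. An infinite sequence generated by Algorithm 2.1 will be called a *run*. The hypotheses of [2] are the following.

(C1) $g_k\to0$.

(C2) $\min_i x_i^ky_i^k\ge\gamma g_k/n$ for all $k$ and a fixed $\gamma>0$.

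(C3) $\sigma^k\to0$ and $\alpha^k\to1$.

We never assume C2.

We often drop the index $k$ and mark the next iterate by a superscript $+$. Put $\varepsilon=1-\alpha$ and $t=\alpha\mu$. Steps 2 and 3 give

$$y_ix_i^++x_iy_i^+=(1+\varepsilon)x_iy_i+t\quad\text{for all } i. \tag{2.1}$$

Along a run it follows that

$$\frac{x_i^+}{x_i}+\frac{y_i^+}{y_i}\ge1,\qquad \min(x_i,y_i)\le x_i^++y_i^+. \tag{2.2}$$

We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. Unmarked norms are Euclidean.

## 3 The Possible $Q_1$-factors of the Gap Sequence

We begin by splitting the gap into a linear and a quadratic part. Let

$$\langle z,z'\rangle_{I}=\sum_{i\in I}(x_iy_i'+y_ix_i'),$$

with the subscript omitted when $I$ contains all indices. Fix $z^*\in\mathcal S$ and let $H=((M+M^T)/2)^{1/2}$. For feasible $z$ define

$$h=H(x-x^*),\qquad a=\|h\|,\qquad \ell=g-a^2,\qquad d=\operatorname{dist}(z,\mathcal S).$$

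Primes denote the same quantities at a second feasible point $z'$. Expanding $(x-x')^T(y-y')=\|h-h'\|^2$ gives

$$\langle z,z'\rangle=g+g'-\|h-h'\|^2=\ell+\ell'+2h^Th'. \tag{3.1}$$

The bound on $d$ in the next lemma is a form of the error bound of Mangasarian and Shiau [5].

**Lemma 3.1** *For feasible $z$ and $z'$ we have $\ell\ge0$, $d=O(\ell+a)$, and*

$$\langle z,z'\rangle_{\mathcal B\cup\mathcal N}=\ell+\ell'+O(d\ell'+d'\ell),\qquad
\langle z,z'\rangle_{\mathcal J}=2h^Th'+O(d\ell'+d'\ell). \tag{3.2}$$

*The constants depend only on $M$ and $q$.*

**Proof:** For $\bar z\in\mathcal S$, (3.1) gives $0\le\langle z^*,\bar z\rangle=-\|h(\bar z)\|^2$. Hence $h$ and $\ell$ vanish on $\mathcal S$, and

$$\ell=\langle \bar z,z\rangle=\bar x_{\mathcal B}^Ty_{\mathcal B}+\bar y_{\mathcal N}^Tx_{\mathcal N}\quad\text{for every }\bar z\in\mathcal S. \tag{3.3}$$

So $\ell$ is linear and nonnegative on the feasible set, and $\mathcal S$ is cut out of that set by the linear equations $\ell=0$, $h=0$. By Hoffman's theorem [4], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Thus $d=O(\ell+a)$.

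The convex set $\mathcal S$ contains a point with $\bar x_{\mathcal B}>0$ and $\bar y_{\mathcal N}>0$, so (3.3) gives $\|(y_{\mathcal B},x_{\mathcal N})\|=O(\ell)$. Now apply (3.3) to $z'$, with $\bar z$ the solution nearest to $z$. We obtain

$$x_{\mathcal B}^Ty'_{\mathcal B}+y_{\mathcal N}^Tx'_{\mathcal N}=\ell'+O(d\ell').$$

Adding the same relation with $z$ and $z'$ interchanged proves the first formula in (3.2). The second follows from (3.1). $\square$

We can now state our first main result.

**Proposition 3.1** *Let $\mathcal J\neq\emptyset$. A run satisfying C1 and C3 has exactly one of the following two properties.*

1. *(Fast run.) We have $d_k=O(g_k)$ and*
$$\frac{g_{k+1}}{g_k}=1-\alpha^k+O(g_k)\to0.$$
2. *(Slow run.) We have $(x^k_{\mathcal J})^Ty^k_{\mathcal J}/g_k\to1$ and*
$$\liminf_{k\to\infty}\frac{g_{k+1}}{g_k}\ge\frac14 .$$

*Moreover, a slow run has $g_{k+1}/g_k\to1/4$ if*

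$$(\sigma^k)^2g_k=o\Big(\min_{i\in\mathcal J}x_i^ky_i^k\Big), \tag{3.4}$$

*and in particular if $\sigma^k=0$ for all $k$.*

**Proof:** Throughout, $k$ is large. By C1, the quantities $\ell$, $a$, and $d$ tend to zero. Summing (2.1) over $\mathcal B\cup\mathcal N$ and applying (3.2) to both sides gives

$$\ell^+=\varepsilon\ell+|\mathcal B\cup\mathcal N|\,t+O(d\ell+d^+\ell+d\ell^+).$$

Therefore

$$\ell^+\le o(1)\,\ell+2nt. \tag{3.5}$$

Summing over the nonempty set $\mathcal J$ instead gives

$$2aa^+\ge 2h^Th^+\ge a^2+t-O(d\ell+d^+\ell+d\ell^+).$$

Put $\rho=\ell/a\in[0,\infty]$. If $\rho\le1$, then by Lemma 3.1 and (3.5) the last error term is at most $C(a\ell+a^+\ell+at)$ for a constant $C\ge1$. Since $Ca\le1/2$ for large $k$,

$$(2+C\rho)\,aa^+\ge(1-C\rho)\,a^2+t/2. \tag{3.6}$$

Suppose that $\rho\le1/(4C)$. Then (3.6) and (3.5) yield

$$a^+\ge \frac a3+\frac{2t}{9a},\qquad \rho^+\le o(1)\,\rho+9na. \tag{3.7}$$

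So once $\rho\le 1/(4C)$ holds at a sufficiently late iteration, it persists and $\rho\to0$. This leaves two cases.

*Case 1: $\rho>1/(4C)$ for all large $k$.* Then $a=O(g)$ and $d=O(g)$. By (2.1),

$$t\le\langle z,z^+\rangle_{\mathcal J}\le\|z_{\mathcal J}\|\,\|z^+_{\mathcal J}\|\le dd^+. \tag{3.8}$$

Summing (2.1) over all indices and using (3.1), we get

$$g^+=\varepsilon g+nt+\|h^+-h\|^2=\varepsilon g+O\big(g^2+(g^+)^2\big).$$

Since $g^+\to0$, this gives first $g^+=O(g)$ and then $g^+=\varepsilon g+O(g^2)$. The run is fast.

*Case 2: $\rho\to0$.* By (3.6), $\liminf a^+/a\ge1/2$. By C3, $t=o(\ell+a^2)$. Hence (3.5) and (3.7) give

$$\frac{\ell^+}{(a^+)^2}\le o(1)\Big(\frac{\ell}{a^2}+1\Big),$$

and so $\ell/a^2\to0$. Thus $g=(1+o(1))a^2$ and $\liminf g^+/g\ge1/4$. Also $x_{\mathcal J}^Ty_{\mathcal J}=a^2+O(d\ell)=(1+o(1))g$. The run is slow.

Finally, the inequality of arithmetic and geometric means applied to (2.1) gives

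$$x_i^+y_i^+\le\frac{\big((1+\varepsilon)x_iy_i+t\big)^2}{4x_iy_i}.$$

Under (3.4), $t^2/(x_iy_i)=o(g)$ for $i\in\mathcal J$. For a slow run, summing over $\mathcal J$ then yields $(1+o(1))g^+\le(1/4+o(1))g$. $\square$

From now on, the terms *fast* and *slow* include the assumptions C1 and C3.

**Corollary 3.1** *If $\mathcal J$ and $\mathcal B\cup\mathcal N$ are both nonempty, then every run satisfying C1 and C3 has $\min_ix_i^ky_i^k/g_k\to0$, and so violates C2.*

**Proof:** In a fast run the products indexed by $\mathcal J$ are $O(g_k^2)$. In a slow run the other products are $o(g_k)$. $\square$

The incompatibility of C1–C3 can also be read from formula (3.8) of [2]. It accounts for the difficulty, reported there, of enforcing these conditions together.

## 4 Quadratically Convergent Runs

In this section and in Section 6, $M$ is positive definite, so the solution $z^*$ is unique. Consider two operations: interchanging $x_i$ with $y_i$ (a principal pivot), and replacing $(x_i,y_i)$ by $(c_ix_i,y_i/c_i)$ with $c_i>0$. Both preserve positive definiteness, the gap, and (2.1). They therefore map runs to runs with the same parameters, and we may assume the *normal form*

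$$\mathcal B=\emptyset,\qquad x^*=0,\qquad q_{\mathcal J}=0,\qquad q_{\mathcal N}=e.$$

Put $w=x_{\mathcal N}$, $s=e^Tw$, and $u=w/s$. Then $g=s+x^TMx$.

Let $\xi(w)$ be the solution of the complementarity problem with matrix $M_{\mathcal{JJ}}$ and vector $M_{\mathcal{JN}}w$. The error bound of Mathias and Pang [6] states that, for all $x_{\mathcal J}$,

$$\|x_{\mathcal J}-\xi(w)\|\le C\,\|\min(x_{\mathcal J},\,M_{\mathcal{JJ}}x_{\mathcal J}+M_{\mathcal{JN}}w)\|, \tag{4.1}$$

where $C$ depends only on $M_{\mathcal{JJ}}$. In particular, $\xi$ is Lipschitz. The map

$$T(w)=M_{\mathcal{NJ}}\,\xi(w)+M_{\mathcal{NN}}\,w$$

is therefore Lipschitz and positively homogeneous. Moreover, for some $\lambda>0$,

$$(w-w')^T\big(T(w)-T(w')\big)\ge\lambda\|w-w'\|^2. \tag{4.2}$$

To see this, expand $(x-x')^TM(x-x')$ for $x=(\xi(w),w)$ and $x'=(\xi(w'),w')$. The contribution of the rows in $\mathcal J$ is nonpositive by complementarity.

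For the rest of this section, let $\mathcal J=\{0\}$ and $\mathcal N=\{1,2,3\}$, and write

$$M=\begin{pmatrix}m&b^T\\ c&A\end{pmatrix},\qquad q=(0,1,1,1)^T. \tag{4.3}$$

Then $\xi(w)=\max(0,-b^Tw/m)$. For a point with $y=Mx+q$, put

$$\delta=x_0-\xi(w)=\min(x_0,\,y_0/m).$$

Let $\Sigma=\{u\in\mathbb R^3:u\ge0,\ e^Tu=1\}$, and read the indices $1,2,3$ cyclically. We assume the following.

(A1) For each $i$, $\;T_i(u)>T_{i+1}(u)$ whenever $u\in\Sigma$ and $u_{i+2}=0$.

(A2) The vector $b$ has a positive and a negative component.

Fix any $\beta\ge0$ such that $\beta e+T(u)>0$ on $\Sigma$.

The first lemma concerns a perturbed replicator iteration. Its unperturbed prototype is the Stein–Ulam spiral analyzed by Zakharevich [16]. The logarithmic Lyapunov function in the proof is standard in that subject; see [1, 3].

**Lemma 4.1** *Assume A1, and let $\kappa>0$. There are a nonempty relatively open set $U\subset\{u\in\Sigma:u>0\}$ and a number $\eta>0$, with $\beta e+T>\eta e$ on $\Sigma$, for which the following holds. Suppose that $u^0\in U$ and*

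$$u_i^{k+1}=\frac{u_i^kf_i^k}{(u^k)^Tf^k},\qquad \|f^k-\beta e-T(u^k)\|_\infty\le\eta\qquad(k\ge0). \tag{4.4}$$

*Then, for each $i$, we have $u_i^k\ge1-2\kappa$ on arbitrarily long blocks of consecutive iterations.*

**Proof:** For small $\eta$, all $f_i^k$ lie between two positive constants. Hence $u_i^{k+1}/u_i^k\in[1/\Lambda,\Lambda]$ for some $\Lambda$. Decreasing $\kappa$ only strengthens the conclusion. By A1 and compactness, we may therefore take $\kappa<1/2$ and $\eta$ so small that, for some $\omega>1$,

$$u^k_{i+2}\le\kappa\quad\Longrightarrow\quad \frac{u_i^{k+1}}{u_{i+1}^{k+1}}\ge\omega\,\frac{u_i^k}{u_{i+1}^k}. \tag{4.5}$$

First we show that the sequence approaches the boundary of $\Sigma$. By Brouwer's theorem there is $v\in\Sigma$ with $(u-v)^TT(v)\ge0$ for all $u\in\Sigma$. Thus $v_i=0$ unless $T_i(v)$ is a smallest component of $T(v)$. By A1, $v_{i+2}=0$ implies $v_i=0$, and repeating this would give $v=0$. Hence $v>0$. Define

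$$\Phi(u)=\sum_iv_i\log u_i,\qquad U=\{u\in\Sigma:u>0,\ \Phi(u)<\Phi(v)-1\}.$$

On $U$ we have $\|u-v\|\ge r$ for some $r>0$. Take $\eta\le\lambda r^2/4$. If $u^k\in U$, then (4.2) gives $(u^k-v)^Tf^k\ge\lambda r^2-2\eta\ge\lambda r^2/2$. By concavity of the logarithm,

$$\Phi(u^{k+1})-\Phi(u^k)\le\log\frac{v^Tf^k}{(u^k)^Tf^k}\le-\frac{\lambda r^2}{2\,(u^k)^Tf^k}.$$

So the sequence stays in $U$, $\Phi(u^k)\to-\infty$, and $\min_iu_i^k\to0$.

Next, no component stays at or below $\kappa$ for all large $k$. Indeed, if $u_3^k\le\kappa$ eventually, then (4.5) gives $u_2^k\to0$. A second application gives $u_1^k\to0$, which contradicts $e^Tu^k=1$. The other components are treated in the same way.

Some component has limit inferior zero, say $u_3$. By the preceding paragraph and the bound $\Lambda$, there are blocks of iterations on which $u_3\le\kappa$, whose lengths tend to infinity, and whose last indices $k_j$ satisfy $u_3^{k_j+1}>\kappa$. Then $u_3^{k_j}>\kappa/\Lambda$, so $\min(u_1^{k_j},u_2^{k_j})\to0$. If $u_1^{k_j}\to0$ along a subsequence, then along it (4.5) gives

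$$\frac{1-\kappa}{\kappa}>\frac{u_2^{k_j+1}}{u_3^{k_j+1}}\ge\omega\,\frac{1-\kappa-o(1)}{\kappa},$$

which is impossible. Hence $u_2^{k_j}\to0$.

For any fixed $L$ and all large $j$, it follows that $u_2^k\le\kappa$ and $u_3^k\le\kappa$ when $k_j-L\le k\le k_j$. This proves the assertion for $i=1$. We have also shown that $u_2$ has limit inferior zero. The same argument now proves the assertion for $i=3$, and then for $i=2$. $\square$

The next lemma connects (4.4) with the Newton step. For $\nu,\bar s>0$ let

$$\mathcal R=\{z:\ y=Mx+q,\ \ w>0,\ \ s\le\bar s,\ \ 0<\delta\le\nu s\}.$$

**Lemma 4.2** *Let $\eta$ be as in Lemma 4.1. One can choose $\nu$ and $\bar s$ so that every $z\in\mathcal R$ is strictly feasible and has $\beta g<1$, and so that the point $z^+$ computed with $\sigma=0$ and $\alpha=1-\beta g$ has the following properties.*

1. *We have $w_i^+=sf_iw_i$ with $\|f-\beta e-T(u)\|_\infty\le\eta$. Also $w^+>0$, $s^+\asymp s^2$, and $s^+\le s/2$.*
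2. *If $\delta=\nu s$, then $\delta^+>\nu s^+$.*
3. *If $\delta^+>0$, then $x_0^+\le2x_0$ and $y_0^+\le 2y_0$.*

**Proof:** The constants below are independent of $\nu\le1$ and of small $\bar s$. On $\mathcal R$ we have $x=O(s)$, $g=s+O(s^2)$, and

$$y_{\mathcal N}=e+sT(u)+c\,\delta. \tag{4.6}$$

So $z$ is strictly feasible, and $\varepsilon=\beta s+O(s^2)<1$.

Whether or not $z^+$ is positive, it satisfies $y^+=Mx^++q$ and (2.1) with $t=0$. Solving the two equations with index $0$ gives

$$x_0^+=\frac{(1+\varepsilon)x_0y_0-x_0\,b^Tw^+}{y_0+mx_0},\qquad
y_0^+=\frac{(1+\varepsilon)mx_0y_0+y_0\,b^Tw^+}{y_0+mx_0}. \tag{4.7}$$

The remaining equations in (2.1) read

$$y_iw_i^+=w_i\,(\varepsilon y_i+y_i-y_i^+),\qquad i=1,2,3. \tag{4.8}$$

By (4.7), $x_0^+=O(s+\|w^+\|)$. Then (4.8) gives $\|w^+\|=O(s^2+s\|w^+\|)$, so $w^+=O(s^2)$. The number $x_0y_0/(y_0+mx_0)$ lies in $[\delta/2,\delta]$. Hence (4.7) shows that both $x_0^+$ and $y_0^+/m$ lie in an interval

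$$\big[\,\delta/2-O(s^2),\ \ 2\delta+O(s^2)\,\big]. \tag{4.9}$$

It follows that $y^+_{\mathcal N}=e+O(\nu s+s^2)$. Substituting this and (4.6) into (4.8) gives $f=\beta e+T(u)+O(\nu+s)$.

Choose first $\nu$ and then $\bar s$ small. Part 1 follows because $s^+=s^2u^Tf$. Part 2 follows from (4.9), since $\nu s/2-O(s^2)>\nu s^+$ for small $s$. For Part 3, both terms on the left of (2.1) are positive, so each is less than $2x_0y_0$. $\square$

Our second main result is proved by shooting, in the spirit of Ważewski's principle [14].

**Proposition 4.1** *Let the matrix in (4.3) be positive definite and satisfy A1 and A2. There are $\bar s>0$ and a nonempty relatively open set $U\subset\Sigma$ with the following property. For every $w^0=s_0u^0$ with $0<s_0\le\bar s$ and $u^0\in U$, there is a value of $x_0^0$ for which the parameters*

$$\sigma^k=0,\qquad \alpha^k=1-\beta g_k$$

*generate a run with*

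$$g_k\to0,\qquad g_{k+1}\asymp g_k^2,\qquad \|z^k-z^*\|\asymp g_k .$$

*If $T>0$ on $\Sigma$, one may take $\beta=0$, which is Newton's method with unit steps.*

**Proof:** Choose $\kappa$ so small that, for each $i$ with $b_i\ne0$, the number $b^Tu$ has the sign of $b_i$ throughout $\{u\in\Sigma:u_i\ge1-2\kappa\}$. Take $U$ and $\eta$ from Lemma 4.1, and $\nu$ and $\bar s$ from Lemma 4.2. By A2 and Lemma 4.1, along any sequence (4.4) that starts in $U$,

$$b^Tu^k\ \text{ is positive infinitely often and negative infinitely often.} \tag{4.10}$$

For $\zeta\ge0$, let $z^0(\zeta)$ be the point with $w=w^0$, $\delta=\zeta$, and $y=Mx+q$. Apply the iteration until an iterate $z^k(\zeta)$ lies outside $\mathcal R$, possibly at $k=0$. By Lemma 4.2(1), an orbit can leave $\mathcal R$ in only two ways: *below*, with $\delta\le0$, or *above*, with $\delta>\nu s$.

Let $\Omega$ be the set of $\zeta$ whose orbits leave above. It contains all large $\zeta$ and does not contain $0$. It is also open. Indeed, the step is continuous at strictly feasible points. So if an orbit leaves above at time $K$, nearby orbits keep $\delta>0$ and leave above at or before time $K$. Hence $\zeta^*=\inf\Omega$ does not belong to $\Omega$. We claim that the orbit of $\zeta^*$ never leaves $\mathcal R$.

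Suppose that it leaves at time $K$, necessarily below. By Lemma 4.2(2), it satisfies $0<\delta<\nu s$ at all earlier times. Take $\zeta_j\in\Omega$ with $\zeta_j\to\zeta^*$. For large $j$, the orbit of $\zeta_j$ lies in $\mathcal R$ before time $K$, and $z^K(\zeta_j)\to z^K(\zeta^*)$. These orbits do not leave below, so $\delta=0$ at $z^K(\zeta^*)$. Thus either $x_0^K(\zeta_j)\to0$ or $y_0^K(\zeta_j)\to0$.

Consider the first case. We show by induction that, for each fixed $k\ge K$, the point $z^k(\zeta_j)$ lies in $\mathcal R$ for large $j$, and $x_0^k(\zeta_j)\to0$. At each stage $\delta>0$, because $\zeta_j\in\Omega$. For $k>K$, Lemma 4.2(3) then gives $x_0^k(\zeta_j)\le2x_0^{k-1}(\zeta_j)\to0$. By Lemma 4.2(1), $s_k(\zeta_j)$ has a positive lower bound independent of $j$. So $\delta\le x_0\le\nu s$ for large $j$, which completes the induction.

Pass to a diagonal subsequence along which the bounded vectors $f^k(\zeta_j)$ converge for every $k$. The limits $\bar u^k$ of $u^k(\zeta_j)$ satisfy (4.4), with $\bar u^0=u^0\in U$. Since $b^Tw=y_0-mx_0\ge-mx_0$, we get $b^T\bar u^k\ge0$ for all $k\ge K$. This contradicts (4.10). In the second case the same argument, with $y_0$ in place of $x_0$, gives $b^T\bar u^k\le0$ for all $k\ge K$. This again contradicts (4.10), and the claim is proved.

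The orbit of $\zeta^*$ is therefore a run in $\mathcal R$. There $\|z-z^*\|\asymp s\asymp g$, and Lemma 4.2(1) finishes the proof. $\square$

## 5 Divergence of the Tapia Indicators

The Tapia indicators of index $i$ are $x_i^{k+1}/x_i^k$ and $y_i^{k+1}/y_i^k$. Under C1–C3 they tend to $1/2$ for $i\in\mathcal J$ [2, 8]. The values $1$ and $0$ of the primal indicator are the usual signals for $\mathcal B$ and $\mathcal N$. Fast runs behave differently.

**Corollary 5.1** *In a fast run on any degenerate monotone problem, both indicators of every $i\in\mathcal J$ have limit inferior $0$ and limit superior at least $1$.*

**Proof:** Both $x_i^k$ and $y_i^k$ are $O(g_k)$, so they tend to zero faster than any geometric sequence. Hence both limits inferior are zero. Now apply (2.2). $\square$

The false signals can also last arbitrarily long.

**Corollary 5.2** *For the runs constructed in Proposition 4.1, the indicator $x_0^{k+1}/x_0^k$ is $O(g_k)$ on arbitrarily long blocks of iterations. It is $1+O(g_k)$ on other arbitrarily long blocks.*

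**Proof:** Consider the blocks given by Lemma 4.1 for an index with $b_i<0$. On them $x_0\asymp s$, while $x_0^+=O(s^2)$. On the blocks for an index with $b_i>0$, we have $y_0\asymp s$ and $y_0^+=O(s^2)$. There (2.1) gives $x_0^+/x_0=1+\varepsilon-y_0^+/y_0=1+O(s)$. $\square$

## 6 Problems with at Most Two Nondegenerate Indices

We now show that the construction cannot be made smaller. Let $M$ be positive definite and in normal form, with $\mathcal J\neq\emptyset$ of any size. Put $Z_k=\|z^k_{\mathcal J}\|$. The first half of the next proof, like the argument for (3.7), adapts the invariant-cone technique for Newton's method at singular roots; see Reddien [11].

**Lemma 6.1** *Suppose that a fast run satisfies $M_{\mathcal{JN}}w^k=r_kb$ for a fixed vector $b\ne0$ and scalars $r_k$. Then $r_k=O(Z_k)$. If in addition*

$$r_{k+1}=o(Z_k+Z_{k+1}), \tag{6.1}$$

*then $Z_k=O(|r_k|)$ and $r_k$ changes sign infinitely often.*

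**Proof:** The first assertion follows from $y_{\mathcal J}=M_{\mathcal{JJ}}x_{\mathcal J}+rb$. This equation and positive definiteness also give a constant $c_0>0$ such that $|r|\le c_0Z$ implies $x_{\mathcal J}^Ty_{\mathcal J}\ge c_0Z^2$. In that event (2.1) gives

$$ZZ^+\ge\langle z,z^+\rangle_{\mathcal J}\ge c_0Z^2 .$$

So $Z^+\ge c_0Z$, and if $k$ is large, (6.1) yields $|r^+|\le c_0Z^+$. By induction $Z_k$ would then decay no faster than geometrically, which contradicts $Z_k=O(g_k)$. Hence $|r|>c_0Z$ for all large $k$. By (6.1), it follows that $r^+=o(|r|)$ and $Z^+=o(|r|)$.

Suppose that $r$ eventually has one sign, say positive. By (2.2), $\min(x_{\mathcal J},y_{\mathcal J})=o(r)$. So the bounded sequence $z_{\mathcal J}/r$ converges to the unique solution pair of the complementarity problem with data $(M_{\mathcal{JJ}},b)$. That pair is nonzero because $b\ne0$. The indicator of any of its nonzero components tends to zero, which contradicts Corollary 5.1. $\square$

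**Proposition 6.1** *If $M$ is positive definite, $\mathcal J\ne\emptyset$, and $|\mathcal B\cup\mathcal N|\le2$, then every run satisfying C1 and C3 is slow.*

**Proof:** Suppose that a run is fast. We obtain a contradiction with Lemma 6.1 by finding $r_k$ that satisfies (6.1) and eventually does not change sign.

If $\mathcal N=\emptyset$ or $M_{\mathcal{JN}}=0$, take $r_k=0$. Otherwise note that $x=O(g)$ and $g=s+x^TMx$, so $x=O(s)$ and $s^+=o(s)$. If $|\mathcal N|=1$, take $r_k=w^k$.

There remains the case $\mathcal N=\{1,2\}$ with $M_{\mathcal{JN}}\ne0$. Write

$$u=(\theta,1-\theta),\qquad D(\theta)=T_1(u)-T_2(u),\qquad E=y_1-y_2.$$

The function $D$ is Lipschitz, and it is strictly increasing by (4.2). From (4.1) and (2.2), $x_{\mathcal J}=\xi(w)+O(Z^+)$. Hence $E=sD(\theta)+O(Z^+)$. By (2.1) and (3.8),

$$w_i^+=w_i\,(1+\varepsilon-y_i^+/y_i)+O(ZZ^+). \tag{6.2}$$

We have $w_1^+w_2-w_2^+w_1=ss^+(\theta^+-\theta)$ and $y_2^+y_1-y_1^+y_2=y_2^+E-y_2E^+$. So (6.2) gives

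$$s^+(\theta^+-\theta)=\pi s^2D(\theta)+O\big(s(Z^++|E^+|)\big),\qquad \pi=\frac{\theta(1-\theta)\,y_2^+}{y_1y_2}>0. \tag{6.3}$$

Since $Z^++|E^+|=O(s^+)$, we have in particular

$$\theta^+-\theta=(\pi s^2/s^+)\,D(\theta)+O(s). \tag{6.4}$$

Choose $\theta^\circ\in[0,1]$ such that $D(\theta)$ has the sign of $\theta-\theta^\circ$ on $(0,1)$. The leading term in (6.4) moves $\theta$ away from $\theta^\circ$, and $\sum s_k<\infty$. Hence $|\theta_k-\theta^\circ|$ converges. If its limit is positive, then $\theta_k-\theta^\circ$ eventually has one sign. In either case $\theta_k$ has a limit $\bar\theta$. Put $\bar u=(\bar\theta,1-\bar\theta)$.

Now $z_{\mathcal J}/s$ tends to $\big(\xi(\bar u),\,M_{\mathcal{JJ}}\xi(\bar u)+M_{\mathcal{JN}}\bar u\big)$. This limit is zero, for otherwise an indicator would tend to zero, contrary to Corollary 5.1. So $\xi(\bar u)=0$ and $M_{\mathcal{JN}}\bar u=0$. We may therefore take

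$$r=s(\theta-\bar\theta),\qquad b=M_{\mathcal{JN}}(1,-1)^T\neq0 .$$

There are three cases.

*Case 1: $\bar\theta\in\{0,1\}$.* Then $r$ is $w_1$ or $-w_2$, so it has one sign. Relation (6.2) gives (6.1).

*Case 2: $0<\bar\theta<1$ and $D(\bar\theta)\ne0$.* The leading term in (6.4) dominates, because $s^+=o(s)$. So $\theta_k$ is eventually strictly monotone. Then $r$ has one sign and $|r^+|\le(s^+/s)|r|$, which gives (6.1).

*Case 3: $0<\bar\theta<1$ and $D(\bar\theta)=0$.* Here $M_{\mathcal{NN}}\bar u=T(\bar u)$ has equal components, and $w=s\bar u+r(1,-1)^T$. So $E$ is a linear function of $(x_{\mathcal J},r)$, and $E=O(Z)$. The left side of (6.3) equals $r^+-(s^+/s)r$, and $sD(\theta)$ is a bounded nonnegative multiple of $r$. Thus

$$r^+=\chi r+O(sZ^+),\qquad 0<\chi\to0 .$$

This gives (6.1), so Lemma 6.1 yields $Z^+=O(|r^+|)$. But then $(1+O(s))r^+=\chi r$, and $r$ eventually has one sign.

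Each case contradicts Lemma 6.1. $\square$

## 7 Two Examples

**Unit steps.** Let $q=(0,1,1,1)^T$ and

$$M=\begin{pmatrix}2&1&-1&0\\0&3&4&1\\0&1&3&4\\0&4&1&3\end{pmatrix}.$$

We have $w^TAw=\frac12\|w\|^2+\frac52(e^Tw)^2$ and $2x_0^2+x_0(w_1-w_2)\ge-\frac14\|w\|^2$, so $M$ is positive definite. Here $T(u)=Au>0$ on $\Sigma$, and

$$T_i(u)-T_{i+1}(u)=2u_i+u_{i+1}-3u_{i+2}.$$

Thus A1 and A2 hold, and Proposition 4.1 applies with $\beta=0$. All these conditions persist under small perturbations of $M$ with $q$ fixed.

The displayed problem also has slow runs. Since $c=0$ and $\beta=0$, the sequence $w^k$ does not depend on $\zeta$. For any positive pair $(x_0,y_0)$, (4.7) gives

$$\delta/2-O(s^2)\le\delta^+\le\delta/2+O(s).$$

So for $\zeta\in\Omega$ the inequality $\delta>\nu s$ persists once it holds, $\delta\to0$, and $\liminf\delta^+/\delta\ge1/2$. The orbit continues as a run that is not fast, and Proposition 3.1 gives $g_{k+1}/g_k\to1/4$. The quadratically convergent starting point is thus a limit of starting points with $Q_1$-factor $1/4$.

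The example extends to all sizes $|\mathcal J|=p\ge1$ and $|\mathcal N|\ge3$. Take $m=2p$ and use $p$ identical copies of the pair $(x_0,y_0)$, all driven by the same $w$. The same estimate shows that the matrix is positive definite. Then append any number of independent pairs $y=x+1$, for which the Newton step is $x^+=x^2/(1+2x)$. Hence the bound in Proposition 6.1 is best possible for every size of $\mathcal J$.

**A convex quadratic program.** Symmetry of the matrix does not prevent fast runs. Consider minimizing $\frac12x^TQx+\tilde q^Tx$ over $x\ge0$, where

$$Q=\begin{pmatrix}3&7&-2&-1\\7&41&-10&-6\\-2&-10&5&2\\-1&-6&2&1\end{pmatrix},\qquad \tilde q=\begin{pmatrix}1\\7\\-1\\-1\end{pmatrix}.$$

The solution is $x^*=(0,0,0,1)$, with multipliers $y^*=(0,1,1,0)$. Interchanging the last pair of variables gives the normal form (4.3) with

$$M=\begin{pmatrix}2&1&0&-1\\1&5&2&-6\\0&2&1&2\\1&6&-2&1\end{pmatrix}.$$

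Since $x^TMx=x_0^2+(x_0+x_1)^2+(2x_1+x_2)^2+x_3^2$, both $M$ and $Q$ are positive definite. Condition A2 holds, and $\xi(u)=\max(0,u_3-u_1)/2$. On their respective edges, the three differences in A1 are

$$3u_1+u_2,\qquad 3u_2+u_3/2,\qquad u_1+7u_3,$$

so A1 holds. Finally, $T\ge-6e$ on $\Sigma$. By Proposition 4.1, the choices $\sigma^k=0$ and $\alpha^k=1-7g_k$ give $Q$-quadratic convergence from suitable strictly feasible starting points.

## 8 Conclusion

For feasible runs satisfying C1 and C3 on a degenerate monotone problem, removing centrality leaves no $Q_1$-factor strictly between $0$ and $1/4$. The value $0$ is attained, so strict complementarity is not necessary for quadratic convergence of a run of Algorithm 2.1. For positive definite matrices this can happen with three nondegenerate indices, and it cannot happen with fewer.

Our construction tunes one coordinate of the starting point exactly, and we do not propose it as a practical acceleration. It shows that any general lower bound on the rate, and any general guarantee that the Tapia indicators identify $\mathcal J$, needs a hypothesis beyond C1 and C3. We have not treated infeasible iterates, which are used in the experiment of [2]. Nor have we determined whether Proposition 6.1 extends to semi-definite matrices.
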